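# Bounds on the optimal small-gain condition for $k$-contraction of a feedback interconnection in $L_p$ norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ofir, Bullo and Margaliot gave a small-gain condition for 2-contraction of a feedback interconnection. It uses matrix measures of the sub-systems and norms of the couplings, and it has the same form in every $L_p$ norm. We study how far this condition, and its direct extension to $k$-contraction, can be improved using the same data. Let $\theta=|1-2/p|$. We show that the largest possible improvement in the admissible loop gain is a factor of exact order $k^{2-2\theta}$. For $p\in\{1,\infty\}$ the factor is at most four, for every $k$. When the contraction margins of the uncoupled system form a convex sequence, we determine the optimal loop gain up to a factor $O(\log^2 k)$, uniformly in $p$. The proofs combine (i) a new small-gain theorem for nonlinear systems, with constants that depend on $p$, and (ii) linear counterexamples built from oblique projections. As an application, we exhibit margins for which the optimal loop gain has order $1/k$ when $4/3<p<4$, and order $k^{-2\theta}$ when $p\notin[4/3,4]$.

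## I. Introduction

A contracting system has at most one equilibrium, so contraction theory does not cover switches, memories and other multistationary models. The theory of $k$-contraction [4], which grew out of Muldowney's work [2], asks only that $k$-dimensional volumes shrink. For $k=2$ this permits several equilibria, and it still forces the bounded trajectories of a time-invariant system to converge [3].

Proving $k$-contraction requires a bound on the $k$-additive compound of the Jacobian, which is a large matrix. Conditions stated in terms of sub-systems are therefore valuable. They are known for skew-symmetric feedback [5], series connections [6] and Lurie systems [7]. For $k=2$, Angeli et al. [8], [9] treat general feedback using LMIs that involve the Jacobian blocks themselves.

The closest work is that of Ofir, Bullo and Margaliot [1]. Their condition needs only five numbers: three contraction margins $s_0,s_1,s_2$ of the uncoupled system, and bounds $\beta,\gamma$ on the two couplings. If these are measured in any one $L_p$ norm, the interconnection is 2-contracting when
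$$\beta\gamma<\frac12\,\frac{s_0s_1s_2}{s_0+s_2}.\tag{1}$$
The proof uses a hierarchic norm, and it extends to every $k$ (Section II-C). We call the result the *hierarchic condition*.

We ask what the largest loop gain $\beta\gamma$ is that *any* condition based on these data could allow. The answer depends on $p$ through $\theta:=|1-2/p|$. Our contributions are as follows.

First, we show that the largest factor by which the hierarchic condition can be improved has order $k^{2-2\theta}$. Thus the condition is optimal up to a constant independent of $k$ exactly when $p\in\{1,\infty\}$.

Second, for convex margin sequences we give a closed formula for the optimal loop gain, accurate up to a factor $O(\log^2k)$. The improved gain is certified by a new small-gain theorem.

Third, for $k=2$ and convex margins we bound the best replacement for the constant $1/2$ in (1). For $p\in\{1,\infty\}$ it never exceeds $(1+\sqrt2)/4\approx0.604$, and it tends to $1/2$ as $s_1/(s_0+s_2)\to0$. For every other $p$ it stays bounded away from $1/2$ in that limit.

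The counterexamples concern conditions that use only the margins and the coupling norms. They do not restrict tests that use more information, such as those in [8], [9].

Several of our tools are classical: Lewis's change of density [11], Stein's interpolation theorem [12], and Weyl's passage from products of eigenvalues to sums [13]. Bounds on eigenvalue products in non-Euclidean norms appear in [14], [15], and interpolation is used in [16] to prove an $L_p$ Hadamard inequality. The counterexamples rely on the duality between compounds in Dalin et al. [10].

Throughout, $p\in[1,\infty]$ and $p^{-1}+q^{-1}=1$. We write $|\cdot|_p$ for the $L_p$ norm of a row or column vector, $\|\cdot\|_p$ for the induced matrix norm, and $\mu_p$ for the induced matrix measure. The conjugate transpose of $Y$ is $Y^*$.

Section II collects the background and Section III states the results, which are proved in Section IV. Section V gives an application, and Section VI lists what remains open.

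## II. Preliminaries

### A. Compound matrices

The multiplicative compound $A^{(r)}$ lists the $r\times r$ minors of $A$ in lexicographic order. It satisfies $(AB)^{(r)}=A^{(r)}B^{(r)}$. The additive compound of a square matrix is determined by $\exp(tA)^{(r)}=\exp(tA^{[r]})$, and its eigenvalues are the sums of $r$ eigenvalues of $A$. We set $A^{(0)}:=1$ and $A^{[0]}:=0$.

A vector of the form $Y^{(r)}$, where $Y$ has $r$ columns, is called *decomposable*. Such vectors form a closed set that contains the canonical basis. The *exterior product* is the bilinear map satisfying $Y^{(r)}\wedge \tilde Y^{(a)}=[\,Y\ \ \tilde Y\,]^{(r+a)}$. By Laplace expansion,
$$(u\wedge v)_I=\sum_{R\subseteq I,\ |R|=r}\pm\, u_R\,v_{I\setminus R}.\tag{2}$$

Kronecker products and sums satisfy $\|A\otimes B\|_p=\|A\|_p\|B\|_p$ and $\mu_p(A\oplus B)=\mu_p(A)+\mu_p(B)$. The compounds $A^{(r)}$ and $A^{[r]}$ are the restrictions of $A^{\otimes r}$ and $A^{\oplus r}$ to antisymmetric tensors, under an identification that multiplies $L_p$ norms by a constant (see [1, Sec. II]). Hence
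$$\|A^{(r)}\|_p\le\|A\|_p^r,\qquad \mu_p(A^{[r]})\le r\mu_p(A).\tag{3}$$

For $A\in\mathbb R^{n\times n}$ there is a signed permutation matrix $U$ such that $(A^{[j]})^T+U^TA^{[n-j]}U=\operatorname{tr}(A)I$ [10, Thm. 11]. Combining this with (3) and $\mu_p(A)=\mu_q(A^T)$ gives
$$\mu_p(A^{[j]})\le\operatorname{tr}(A)+(n-j)\mu_q(-A),\qquad 0\le j\le n.\tag{4}$$

A real matrix has the same induced $L_p$ norm on complex vectors as on real ones. For $p<\infty$ this follows by averaging $|\operatorname{Re}(e^{\mathrm i\varphi}v)|_p^p$ over $\varphi$. For $p=\infty$ it follows from the row-sum formula.

### B. $k$-contraction and the optimal loop gain

Consider the $C^1$ feedback system
$$\dot x=f(x,z),\qquad \dot z=g(x,z),\tag{5}$$
on a convex state space in $\mathbb R^n\times\mathbb R^m$, with $n,m\ge k$. Partition its Jacobian as
$$J=\begin{bmatrix}A&B\\C&D\end{bmatrix}.$$
The system is *$k$-contracting with rate $\eta>0$* if $\mu(J^{[k]})\le-\eta$ at every state, for the matrix measure $\mu$ of some fixed norm. In particular, a linear system is not $k$-contracting in any norm unless $J^{[k]}$ is Hurwitz.

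**Definition 1.** Let $s=(s_0,\dots,s_k)$, $\beta$ and $\gamma$ be positive. System (5) *has data* $(s,\beta,\gamma)$ if, at every state,
$$\mu_p(A^{[j]})+\mu_p(D^{[k-j]})\le-s_j\quad(0\le j\le k),\qquad\|B\|_p\le\beta,\quad\|C\|_p\le\gamma.\tag{6}$$
The *optimal loop gain* $\Gamma_p(s)$ is the supremum of the products $\beta\gamma$ for which every system with these data, in all dimensions $n,m\geq k$, is $k$-contracting.

Rescaling $x$ shows that only the product $\beta\gamma$ matters. The scaled $L_p$ norms allowed in [1] reduce to (6) by changing coordinates in each sub-system. We call the $s_j$ *margins*; conditions of this form were used for series connections in [6].

The margins are *convex* if $s_{j-1}+s_{j+1}\ge2s_j$ for $0<j<k$. The margins used in [1, Cor. 19] are
$$s_2=-\sup\mu_p(A^{[2]}),\qquad s_1=-\sup\mu_p(A)-\sup\mu_p(D),\qquad s_0=-\sup\mu_p(D^{[2]}),$$
and these are always convex, by (3).

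### C. The hierarchic condition

Let $S$ be the tridiagonal Metzler matrix, indexed by $0,\dots,k$, with
$$S_{jj}=-s_j,\qquad S_{j,j-1}=j\beta,\qquad S_{j,j+1}=(k-j)\gamma.$$
Let $\Gamma_H(s)$ be the supremum of the products $\beta\gamma$ for which $S$ is Hurwitz. For $k=2$ this is the right-hand side of (1). Put
$$N_i:=i(k+1-i),\qquad i=1,\dots,k.$$
The next result is the argument of [1], which is based on hierarchic norms [17], [18], carried out for general $k$.

**Proposition 2.** *For every $p$ we have $\Gamma_p(s)\ge\Gamma_H(s)$. Moreover,*
$$\frac14\min_i\frac{s_{i-1}s_i}{N_i}\le\Gamma_H(s)\le\min_i\frac{s_{i-1}s_i}{N_i}.\tag{7}$$

*Proof.* View a solution of $\dot w=J^{[k]}w$ as an antisymmetric tensor. Let $w^j$ be the sub-array whose first $j$ indices belong to $x$ and whose other indices belong to $z$.

The diagonal blocks of $J$ act on $w^j$ as $A^{[j]}\oplus D^{[k-j]}$. In addition, $\dot w^j$ contains $j$ terms in which $B$ acts on one index of a signed rearrangement of $w^{j-1}$. It contains $k-j$ similar terms involving $C$ and $w^{j+1}$. Thus the upper Dini derivative of $|w^j|_p$ is at most $\sum_iS_{ji}|w^i|_p$. If $S$ is Hurwitz, there are $v>0$ and $\eta>0$ with $Sv\le-\eta v$. The norm $\max_j|w^j|_p/v_j$ then decays at rate $\eta$.

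The matrix $S$ is diagonally similar to a symmetric matrix with off-diagonal entries $\sqrt{N_i\beta\gamma}$. The $2\times2$ principal minors of that matrix give the upper bound in (7). Normalizing its diagonal to $-1$ by a congruence and using diagonal dominance gives the lower bound. ∎

### D. Two classical inequalities

*Stein interpolation* [12]. Let $T_\sigma$ be a matrix whose entries are entire functions of $\sigma\in\mathbb C$, bounded on vertical strips. Suppose that $\|T_\sigma\|_{p_i}\le M_i$ whenever $\operatorname{Re}\sigma=1/p_i$, for $i=0,1$. If $1/p=(1-t)/p_0+t/p_1$ with $t\in[0,1]$, then $\|T_{1/p}\|_p\le M_0^{1-t}M_1^t$.

*Weyl's lemma* [13]. Let $a_1\ge\dots\ge a_j\ge0$ and $b_1,\dots,b_j>0$. If $a_1\cdots a_r\le b_1\cdots b_r$ for all $r\le j$, then $\sum a_t\le\sum b_t$. The $b_t$ need not be ordered, since sorting them decreasingly can only increase the partial products.

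## III. Main results

Let $b_p:=p^{1/p}q^{1/q}\in[1,2]$, with $b_1=b_\infty=1$. The first result determines the worst-case conservatism of the hierarchic condition.

**Theorem 3.** *Let $k\ge1$, $p\in[1,\infty]$ and $N:=\lfloor(k+1)^2/4\rfloor$. Then*
$$N^{1-\theta}\le\sup_s\frac{\Gamma_p(s)}{\Gamma_H(s)}\le4b_p^2\,N^{1-\theta},$$
*whether the supremum is taken over all margins or over convex margins. In particular, if $p\in\{1,\infty\}$ then $\Gamma_H(s)\le\Gamma_p(s)\le4\Gamma_H(s)$ for all $k$ and $s$.*

The second result locates the optimal loop gain for given margins. Define
$$\Lambda_p(s):=\min_{0\le h<l\le k}\ \frac{s_h\,s_l}{(l-h)^{2-2\theta}\,\big(l(k-h)\big)^{\theta}}.\tag{8}$$

**Theorem 4.** *For all $k\geq 1$, $p\in[1,\infty]$ and convex margins $s$,*
$$\frac{\Lambda_p(s)}{30(1+\ln k)^2}\le\Gamma_p(s)\le\frac{25}{4}\Lambda_p(s).$$
*The lower bound also holds without convexity.*

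Both theorems follow from the sufficient condition and the counterexamples below.

### A. A small-gain theorem adapted to the norm

Let $\kappa_t:=\min\{1,(e/t)^\theta\}$ for $t\ge1$.

**Theorem 5.** *Let (5) have data $(s,\beta,\gamma)$. Suppose that there are positive numbers $\eta$, $\xi_1,\dots,\xi_k$ and $\zeta_1,\dots,\zeta_k$ such that*
$$\xi_i\zeta_i\ge N_i^\theta\,\beta\gamma,\qquad i=1,\dots,k,\tag{9}$$
$$\sum_{i=1}^{j}\kappa_{j-i+1}\,\xi_i+\sum_{i=j+1}^{k}\kappa_{i-j}\,\zeta_i\le s_j-\eta,\qquad j=0,\dots,k.\tag{10}$$
*Then (5) is $k$-contracting with rate $\eta$. When $k=2$, the same conclusion holds with $\kappa_2$ replaced by $2^{-\theta}$.*

**Remark 6.** The hierarchic condition has the same form, with $\xi_i\zeta_i\ge N_i\beta\gamma$ and with only the terms $\xi_j+\zeta_{j+1}$ in (10). Theorem 5 lowers $N_i$ to $N_i^\theta$. In exchange, each margin must also absorb the more distant terms.

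### B. Counterexamples

For $d\ge1$, let $\phi_p(d)$ be the largest $L_p$ norm of a rank-one projection of $\mathbb R^d$ whose $L_q$ norm is one:
$$\phi_p(d):=\max\{|u|_p|v|_q:\ u,v\in\mathbb R^d,\ v^Tu=|u|_q=|v|_p=1\}.$$

**Theorem 7.** *We have $\phi_p(d)\ge d^\theta/b_p$. Fix $0\le h<l\le k$ and put $r:=l-h$. Suppose that*
$$s_j\le\frac{(l-j)s_h+(j-h)s_l}{r}\qquad\text{for }h\le j\le l.\tag{11}$$
*If*
$$\beta\gamma>\frac{s_hs_l}{r^2\,\phi_p(\lfloor l/r\rfloor)\,\phi_p(\lfloor(k-h)/r\rfloor)},\tag{12}$$
*then there is a linear time-invariant system with data $(s,\beta,\gamma)$ for which $J^{[k]}$ has an eigenvalue with positive real part.*

Condition (11) holds for all margins when $r=1$, and for all $h,l$ when the margins are convex.

### C. The case $k=2$

Write
$$\Gamma_p(s)=K_p(s)\,\frac{s_0s_1s_2}{s_0+s_2},\qquad\tau:=\frac{s_1}{s_0+s_2}.$$
Thus $K_p(s)$ is the best possible replacement for $1/2$ in (1), and convexity means that $\tau\le1/2$.

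**Proposition 8.** *Let $k=2$ and $\tau\le1/2$. For every $p$,*
$$\max\Big\{\frac12,\ 2^{-\theta}(1-2^{-\theta}\tau)\Big\}\le K_p(s)\le1-\tau.\tag{13}$$
*For $p\in\{1,\infty\}$,*
$$K_p(s)\le\frac{1-\tau}{1+(1-2\tau)^2}\le\frac{1+\sqrt2}{4}.\tag{14}$$
*If also $s_0=s_2$ and $\tau<1/2$, then at the loop gain given by the middle term of (14) some linear system with these data has non-constant periodic solutions.*

For $1<p<\infty$, the lower bound in (13) improves on (1) whenever $\tau<2^\theta-2^{2\theta-1}$. For $p=4$ this is the range $\tau<\sqrt2-1$. For $p\in\{1,\infty\}$, the constant $1/2$ is asymptotically optimal as $\tau\to0$. When $s_0=s_2$, this remains true even if the aim is only to exclude oscillations.

## IV. Proofs of the main results

The hierarchic argument estimates $J^{[k]}$ on all vectors. We estimate it only on decomposable vectors, where each coupling term is the trace of a matrix. The first two subsections bound the products of the eigenvalues of that matrix.

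In Sections IV-A and IV-B we assume $p\ge2$, so that $\theta=1-2/p=2/q-1$. Let $\omega_r:=r^r/r!$.

### A. Bounds on the norm of an exterior product

**Lemma 9.** *Let $r\ge1$, $a\geq0$ and $r+a\le n$. Below, $v$ is any vector in $\mathbb C^{\binom na}$.*

*(i) Every $r$-dimensional subspace of $\mathbb C^n$ has a basis matrix $Y$ with a left inverse $Y^\dagger$ such that*
$$|(Y^\dagger)^{(r)}|_q\le\omega_r^{\theta/2},\qquad|Y^{(r)}\wedge v|_p\le\binom{r+a}{r}^{\theta}|v|_p\quad\text{for all }v.$$

*(ii) Every $Y\in\mathbb C^{n\times r}$ satisfies $|Y^{(r)}\wedge v|_q\le\omega_r^{\theta/2}\,|Y^{(r)}|_q\,|v|_q$.*

*Proof.* We first recall Lewis's construction [11]. Fix an $r$-dimensional subspace and $\rho\in[1,\infty)$. Among its basis matrices $Y$ whose rows $y_i$ satisfy $\sum|y_i|_2^\rho=r$, choose one that maximizes $|Y^{(r)}|_2$. The function
$$R\mapsto\log|\det R|-\frac r\rho\log\sum_i|y_iR|_2^\rho$$
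is then maximal at $R=I_r$. Differentiating in Hermitian directions gives $\sum|y_i|_2^{\rho-2}y_i^*y_i=I_r$. Zero rows are omitted from this sum, and remain zero in all the matrices below.

Put $c_i:=|y_i|_2^\rho$ and $u_i:=y_i/|y_i|_2$. Then $\sum c_iu_i^*u_i=I_r$ and $\sum c_i=r$. For $\sigma\in\mathbb C$, let $Y_\sigma$ have rows $c_i^\sigma u_i$. In particular, $Y_{1/\rho}=Y$.

For a set $I$ of $r$ indices, let $c_I:=\prod_{i\in I}c_i$ and $d_I:=|\det(u_i)_{i\in I}|$. Hadamard's inequality, the Cauchy–Binet formula and the expansion of $(\sum c_i)^r$ give, respectively,
$$d_I\le1,\qquad\sum_Ic_Id_I^2=1,\qquad\sum_Ic_I\le\omega_r.$$
If $t\in[1,2]$ and $\operatorname{Re}\sigma=1/t$, then $|Y_\sigma^{(r)}|_t^t=\sum c_Id_I^t$. These three facts and Hölder's inequality yield
$$1\le|Y_\sigma^{(r)}|_t\le\omega_r^{1/t-1/2}.\tag{15}$$

Define $T_\sigma v:=Y_\sigma^{(r)}\wedge v$. We bound this operator on three vertical lines.

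- If $\operatorname{Re}\sigma=0$, then (2) and $d_I\le1$ give $\|T_\sigma\|_\infty\le\binom{r+a}r$.
- If $\operatorname{Re}\sigma=1/2$, then $Y_\sigma$ has orthonormal columns. A unitary change of basis turns them into canonical vectors, so $\|T_\sigma\|_2\le1$.
- If $\operatorname{Re}\sigma=1$, then (2) and (15) give $\|T_\sigma\|_1\le\omega_r^{1/2}$.

Stein interpolation now gives
$$\|T_{1/p}\|_p\le\binom{r+a}r^\theta,\qquad\|T_{1/q}\|_q\le\omega_r^{\theta/2}.\tag{16}$$

To prove (i) for $p<\infty$, take $\rho=p$, $Y=Y_{1/p}$ and $Y^\dagger=Y_{1/q}^*$. Then $Y^\dagger Y=\sum c_iu_i^*u_i=I_r$, and the bounds follow from (15) and (16).

For $p=\infty$, normalize a basis matrix so that an $r\times r$ submatrix of largest absolute determinant becomes $I_r$. Let $Y^\dagger$ select the rows of that submatrix. Then $|Y^{(r)}|_\infty=|(Y^\dagger)^{(r)}|_1=1$, and (2) gives (i).

For (ii), we may assume that $Y$ has rank $r$. Apply the construction to its range with $\rho=q$. Then $Y^{(r)}$ is a scalar multiple of $Y_{1/q}^{(r)}$, so (ii) follows from (16) and the lower bound in (15). ∎

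### B. Bounds on the eigenvalues of the coupling terms

For $0\le j\le k$ and $w\in\mathbb R^{\binom{n+m}k}$, define
$$\nu_j(w):=\max_{F,G}\big|\operatorname{diag}(F,G)^{(k)}w\big|.$$
The maximum is over all *admissible* pairs, that is, $F\in\mathbb C^{j\times n}$ and $G\in\mathbb C^{(k-j)\times m}$ with $|F^{(j)}|_q\le1$ and $|G^{(k-j)}|_q\le1$. It is attained because the expression depends only on $F^{(j)}$ and $G^{(k-j)}$, which range over compact sets.

Each $\nu_j$ is a seminorm. Choosing canonical rows for $F$ and $G$ shows that $\max_j\nu_j(w)\ge|w|_\infty$. If $w=\begin{bmatrix}X\\Z\end{bmatrix}^{(k)}$, with $X\in\mathbb R^{n\times k}$ and $Z\in\mathbb R^{m\times k}$, then by homogeneity all $F,G$ of the above sizes satisfy
$$\left|\det\begin{bmatrix}FX\\GZ\end{bmatrix}\right|\le|F^{(j)}|_q\,|G^{(k-j)}|_q\,\nu_j(w).\tag{17}$$

**Lemma 10.** *Let $w,X,Z$ be as above, and let $B\in\mathbb R^{n\times m}$ satisfy $\|B\|_p\le\beta$. Let $(F,G)$ be admissible, and suppose that $H:=\begin{bmatrix}FX\\GZ\end{bmatrix}$ is non-singular. Write $H^{-1}=[\,P\ \ Q\,]$, where $P$ has $j$ columns. Order the eigenvalues of $FBZP$ so that $|\lambda_1|\ge\dots\ge|\lambda_j|$. Then for $1\le r\le j$,*
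$$|\lambda_1\cdots\lambda_r|\le\frac{\nu_{j-r}(w)}{|\det H|}\prod_{t=1}^r\beta\,\kappa_t\,(j-t+1)^\theta.\tag{18}$$
*If $k=2$, this also holds with $\kappa_2$ replaced by $2^{-\theta}$.*

*Proof.* We may assume $\lambda_r\ne0$. The $n\times n$ matrix $BZPF$ has the same non-zero eigenvalues as $FBZP$, with multiplicities. It therefore has an $r$-dimensional invariant subspace on which its eigenvalues are $\lambda_1,\dots,\lambda_r$. Apply Lemma 9(i) to this subspace, with $a=j-r$. Then
$$\lambda_1\cdots\lambda_r=\det(Y^\dagger BZPFY).$$

Left multiplication of $F$ by a matrix of determinant one leaves $F^{(j)}$, $PF$ and $\det H$ unchanged. We may therefore assume that $F=\begin{bmatrix}F_1\\F_2\end{bmatrix}$, where $F_1$ has $r$ rows and $F_2Y=0$. Let $P_1$ consist of the first $r$ columns of $P$. Then
$$\lambda_1\cdots\lambda_r=\det(Y^\dagger BZP_1)\,\det(F_1Y).\tag{19}$$

To bound the first factor, let $H'$ be obtained from $H$ by replacing its first $r$ rows with $Y^\dagger BZ$. The last $k-r$ rows of $H'H^{-1}$ are $[\,0\ \ I_{k-r}\,]$, so
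$$\det H'=\det(H)\det(Y^\dagger BZP_1).$$
Up to a permutation of rows, $H'=\begin{bmatrix}F_2X\\G'Z\end{bmatrix}$, where $G':=\begin{bmatrix}Y^\dagger B\\G\end{bmatrix}$. Lemma 9(ii), applied to transposes, followed by (3) and Lemma 9(i), gives
$$|(G')^{(k-j+r)}|_q\le\omega_r^{\theta/2}\,|(Y^\dagger)^{(r)}B^{(r)}|_q\le\omega_r^\theta\beta^r.$$
Hence (17) yields
$$|\det H|\,|\det(Y^\dagger BZP_1)|\le\omega_r^\theta\beta^r\,|F_2^{(j-r)}|_q\,\nu_{j-r}(w).\tag{20}$$

For the second factor we use the identity
$$F^{(j)}(Y^{(r)}\wedge v)=\det(F_1Y)\,F_2^{(j-r)}v.$$
For decomposable $v$ this is the determinant of a block triangular matrix, and the general case follows by linearity. Maximizing over $|v|_p\le1$ and using Lemma 9(i) gives
$$|\det(F_1Y)|\,|F_2^{(j-r)}|_q\le\binom jr^\theta.\tag{21}$$

Combining (19)–(21), we obtain
$$|\det H|\,|\lambda_1\cdots\lambda_r|\le\beta^r\Big(\omega_r\binom jr\Big)^\theta\nu_{j-r}(w).$$
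With the convention $0^0=1$,
$$\omega_r\binom jr=\prod_{t=1}^r(j-t+1)\,\frac{t^{t-2}}{(t-1)^{t-1}}.$$
The last fraction equals one for $t=1,2$, and is less than $e/t$ for $t\ge3$. This proves (18).

If $k=2$, then $\kappa_2$ occurs only when $r=j=2$. In that case $H=FX$, and (17) and (3) give $|\det H|\,|\lambda_1\lambda_2|=|\det(FBZ)|\le\beta^2\nu_0(w)$. This is (18) with $\kappa_2=2^{-\theta}$. ∎

### C. Proof of Theorem 5

Assume first that $p\ge2$. Define positive weights by $v_0=1$ and
$$\beta\,i^\theta\,v_{i-1}/v_i=\xi_i,\qquad i=1,\dots,k.$$
By (9), $\gamma(k-i+1)^\theta v_i/v_{i-1}\le\zeta_i$. Define the norm
$$V(w):=\max_j\nu_j(w)/v_j.$$

*Step 1: decay on decomposable vectors.* Fix a constant matrix $J$ satisfying (6), and a real $(n+m)\times k$ matrix $W_0$ of rank $k$. Let $W(t):=e^{tJ}W_0$ and $w(t):=W(t)^{(k)}$.

Fix a time $t$ and write $W(t)=\begin{bmatrix}X\\Z\end{bmatrix}$. Choose $j$ and an admissible pair $(F,G)$ that attain $V(w(t))$. In the notation of Lemma 10,
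$$|\det H|=v_jV(w(t))>0,\qquad\frac{\nu_i(w(t))}{|\det H|}\le\frac{v_i}{v_j}\quad\text{for all }i.$$
Thus (18) gives $|\lambda_1\cdots\lambda_r|\le\prod_{a=1}^r\kappa_a\xi_{j-a+1}$ for every $r\le j$. By Weyl's lemma,
$$|\operatorname{tr}(FBZP)|\le\sum_{i=1}^j\kappa_{j-i+1}\xi_i.$$
Exchanging the roles of the two sub-systems gives
$$|\operatorname{tr}(GCXQ)|\le\sum_{i=j+1}^k\kappa_{i-j}\zeta_i.$$
By (10), these two bounds add up to at most $s_j-\eta$.

For small $\varepsilon>0$, let
$$H_\varepsilon:=\operatorname{diag}(Fe^{\varepsilon A},Ge^{\varepsilon D})\,W(t-\varepsilon)=H-\varepsilon\begin{bmatrix}FBZ\\GCX\end{bmatrix}+O(\varepsilon^2).$$
Expanding the determinant and using the trace bounds gives
$$|\det H_\varepsilon|\ge v_jV(w(t))\big(1-\varepsilon(s_j-\eta)-O(\varepsilon^2)\big).$$
On the other hand, (6) implies $|F^{(j)}e^{\varepsilon A^{[j]}}|_q\,|G^{(k-j)}e^{\varepsilon D^{[k-j]}}|_q\le e^{-\varepsilon s_j}$. Hence, by (17),
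$$|\det H_\varepsilon|\le e^{-\varepsilon s_j}\,v_jV(w(t-\varepsilon)).$$
It follows that $V(w(t-\varepsilon))\ge V(w(t))(1+\varepsilon\eta-O(\varepsilon^2))$. The continuous function $e^{\eta t}V(w(t))$ therefore has a non-positive upper left Dini derivative everywhere, so it is non-increasing.

*Step 2: a norm for all vectors.* Let
$$|w|_*:=\inf\Big\{\sum_iV(w_i):\ w=\sum_iw_i\text{ is a finite sum of real decomposable vectors}\Big\}.$$
This is finite and at least $V(w)$, so it is a norm. It does not depend on $J$. The map $e^{tJ^{[k]}}$ preserves decomposability, so Step 1 gives $|e^{tJ^{[k]}}w|_*\le e^{-\eta t}|w|_*$ for $t\ge0$. Hence $\mu_*(J^{[k]})\le-\eta$ for every $J$ satisfying (6), and in particular for the Jacobian of (5) at every state.

Finally, let $p<2$. Then $J^T$ satisfies (6) in the $L_q$ norm, with $\beta$ and $\gamma$ exchanged. Conditions (9) and (10) are unaffected. Apply the result to $J^T$ and take the dual norm. ∎

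### D. Proof of Theorem 7

*The bound on $\phi_p$.* Since $\phi_p=\phi_q$, we may assume $p\ge2$. Let $e^1$ be the first canonical vector and $1_d$ the vector of ones. For $p=\infty$, take $u=e^1$ and $v=1_d$.

For $p<\infty$, take the entrywise powers $u=\pi^{1/q}$ and $v=\pi^{1/p}$ of the probability vector $\pi:=q^{-1}e^1+(pd)^{-1}1_d$. Then $v^Tu=|u|_q=|v|_p=1$, while $|u|_p\ge q^{-1/q}$ and $|v|_q\ge p^{-1/p}d^\theta$.

*Construction.* We first use sub-systems of dimensions $l$ and $k-h$, and enlarge them at the end. Let $(u,v)$ attain $\phi_p(\lfloor l/r\rfloor)$, and let $(\tilde u,\tilde v)$ attain $\phi_p(\lfloor(k-h)/r\rfloor)$. By duality of $L_p$ and $L_q$, there are rank-one matrices $B_0,C_0$ with $\|B_0\|_p=\beta$, $\|C_0\|_p=\gamma$ and
$$\hat\beta:=v^TB_0\tilde u=\beta|v|_q|\tilde u|_p,\qquad\hat\gamma:=\tilde v^TC_0u=\gamma|\tilde v|_q|u|_p.$$
Condition (12) says that $r^2\hat\beta\hat\gamma>s_hs_l$.

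Define
$$\Pi_A:=I_r\otimes uv^T,\quad\Pi_D:=I_r\otimes\tilde u\tilde v^T,\quad B:=I_r\otimes B_0,\quad C:=I_r\otimes C_0,$$
each extended by zero rows and columns to the required size. The matrices $\Pi_A$ and $\Pi_D$ are projections of rank $r$ and $L_q$ norm one. Put $\Pi:=\operatorname{diag}(\Pi_A,\Pi_D)$.

Choose $\alpha,\delta\in\mathbb R$ so that $j\alpha+(k-j)\delta=-s_j$ for $j=h$ and $j=l$. For $M>0$, let
$$J:=J_0+M(I-\Pi)-\frac{M(k-r)}{k}I,\qquad J_0:=\begin{bmatrix}\alpha I_l&B\\C&\delta I_{k-h}\end{bmatrix}.$$

*The margins.* We have $\operatorname{tr}(I-\Pi_A)=h$ and $\mu_q(\Pi_A-I)\le0$. For $h\le j\le l$, inequality (4) therefore gives $\mu_p((I-\Pi_A)^{[j]})\le h$. Likewise $\mu_p((I-\Pi_D)^{[k-j]})\le k-l$. Since $h+(k-l)=k-r$, the terms in $M$ cancel. The diagonal blocks of $J$ thus satisfy
$$\mu_p(A^{[j]})+\mu_p(D^{[k-j]})\le j\alpha+(k-j)\delta\le-s_j,\qquad h\le j\le l,\tag{22}$$
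where the last inequality is (11).

*Instability.* The compression of $J_0$ to the range of $\Pi$, along $\ker\Pi$, consists of $r$ copies of
$$E:=\begin{bmatrix}\alpha&\hat\beta\\\hat\gamma&\delta\end{bmatrix}.$$
In a basis adapted to the range and kernel of $\Pi$, we see that
$$M^{-(k-r)}\det\big(J_0+M(I-\Pi)-\lambda I\big)\to\det(E-\lambda I_2)^r$$
as $M\to\infty$, locally uniformly in $\lambda$. Hence $r$ eigenvalues of $J_0+M(I-\Pi)$ converge to the smaller eigenvalue $\lambda_-$ of $E$.

This matrix has $k+r$ eigenvalues, and the remaining $k$ of them add up to $\operatorname{tr}(J_0)+M(k-r)-r\lambda_-+o(1)$. Therefore $J^{[k]}$ has an eigenvalue that converges to $\operatorname{tr}(J_0)-r\lambda_-$. This limit is the larger eigenvalue of
$$\operatorname{tr}(J_0)I_2-rE=\begin{bmatrix}-s_h&-r\hat\beta\\-r\hat\gamma&-s_l\end{bmatrix}.$$
It is positive, because this matrix has negative determinant. Fix $M$ large enough that $J^{[k]}$ has an eigenvalue with positive real part.

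*Enlarging the sub-systems.* Replace $A$ by $\operatorname{diag}(A,-M'I_k)$ and $D$ by $\operatorname{diag}(D,-M'I_k)$, and extend $B,C$ by zeros. The old eigenvalues of $J$ are retained.

Up to a permutation, $\operatorname{diag}(A,-M'I_k)^{[j]}$ is block diagonal with blocks $A^{[j-t]}-tM'I$, where $t\ge0$ and $0\le j-t\le l$. The analogous statement holds for $D$. Both sub-systems have a block with $t=0$ only when $h\le j\le l$, and then (22) applies. Every other pair of blocks contributes a term that tends to $-\infty$ as $M'\to\infty$. Thus (6) holds for large $M'$. ∎

### E. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Note that $N=\max_iN_i$. Theorem 7 with $(h,l)=(i-1,i)$ gives
$$\Gamma_p(s)\le b_p^2\,\frac{s_{i-1}s_i}{N_i^\theta}\le b_p^2N^{1-\theta}\,\frac{s_{i-1}s_i}{N_i}.$$
Minimizing over $i$ and using (7) proves the upper bound.

For the lower bound, choose $i$ with $N_i=N$, and consider the convex margins
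$$s_j:=1+M\operatorname{dist}(j,\{i-1,i\}).$$
By (7), $\Gamma_H(s)\le1/N$. Fix any $\beta\gamma<N^{-\theta}$ and set $\xi_i=\zeta_i=(N^\theta\beta\gamma)^{1/2}<1$. Set $(\xi_t,\zeta_t)=(\varepsilon,1/\varepsilon)$ for $t<i$, and $(\xi_t,\zeta_t)=(1/\varepsilon,\varepsilon)$ for $t>i$. Then (9) holds.

For $j\in\{i-1,i\}$, the left-hand side of (10) is at most $\xi_i+k\varepsilon$. Fix $\varepsilon$ so that this is less than one. The other inequalities in (10) hold once $M$ is large. Then $\Gamma_p(s)/\Gamma_H(s)\ge N\beta\gamma$, and letting $\beta\gamma\uparrow N^{-\theta}$ completes the proof. ∎

*Proof of Theorem 4.* For $2\le p<\infty$, the weighted arithmetic–geometric mean inequality gives
$$2^\theta b_p=2(p/4)^{1/p}q^{1/q}\le\frac52.$$
By symmetry and continuity, $2^\theta b_p\le5/2$ for all $p$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we get $\phi_p(\lfloor y\rfloor)\ge\frac25y^\theta$. Substituting this in (12) proves the upper bound.

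For the lower bound, let $\mathcal H_j:=\sum_{t=1}^j1/t$ and $L:=2e\mathcal H_k$. Put
$$\xi_i:=\frac1L\min_{l\ge i}\frac{s_l}{(l-i+1)^{1-\theta}},\qquad\zeta_i:=\frac1L\min_{h<i}\frac{s_h}{(i-h)^{1-\theta}}.$$
Use $\kappa_t\le et^{-\theta}$, and take $l=j$ or $h=j$ in the minima. The left-hand side of (10) is then at most
$$\frac{e\,s_j}{L}(\mathcal H_j+\mathcal H_{k-j})<s_j.$$
Now let $h<i\le l$ attain the two minima for a given $i$. Both $l-i+1$ and $i-h$ are at most $l-h$, and $l(k-h)\ge N_i$. Therefore
$$\xi_i\zeta_i\ge\frac{s_hs_l}{L^2(l-h)^{2-2\theta}}\ge\frac{N_i^\theta\,\Lambda_p(s)}{L^2}.$$
Theorem 5 gives $\Gamma_p(s)\ge\Lambda_p(s)/L^2$, and $L^2\le30(1+\ln k)^2$. ∎

### F. Proof of Proposition 8

The bound $K_p\ge1/2$ is (1). Put $\kappa:=2^{-\theta}$ and
$$\xi_1=\tau s_2,\qquad\zeta_1=(1-\kappa\tau)s_0,\qquad\xi_2=(1-\kappa\tau)s_2,\qquad\zeta_2=\tau s_0.$$
With $\kappa_2=\kappa$ and $\eta=0$, these give equality in (10). Also, $\xi_i\zeta_i=\tau(1-\kappa\tau)s_0s_2$ and $N_i=2$ for $i=1,2$. Shrinking the four numbers slightly and applying Theorem 5 proves the lower bound in (13).

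For the upper bounds, let
$$\Delta:=\frac{s_0+s_2}2-s_1\ge0,\qquad\alpha:=\frac{\Delta-s_2}2,\qquad\delta:=\frac{\Delta-s_0}2.$$
For $\chi\in\{0,1\}$, consider
$$J=\begin{bmatrix}\alpha&0&0&-\beta\\\chi\Delta&\alpha-\Delta&\beta&0\\0&\beta&\delta&0\\-\beta&0&\chi\Delta&\delta-\Delta\end{bmatrix}.$$
Here $\operatorname{tr}A=-s_2$, $\operatorname{tr}D=-s_0$ and $\alpha+\delta=-s_1$. We have $\mu_p(A)=\alpha$ and $\mu_p(D)=\delta$ for every $p$ if $\chi=0$, and for $p=\infty$ if $\chi=1$. In these cases $J$ has data $(s,\beta,\beta)$. For $p=1$ and $\chi=1$ we use $J^T$ instead.

Direct computation gives
$$J^{[2]}=\begin{bmatrix}-s_2&\beta&0&0&\beta&0\\\beta&-s_1&0&0&0&\beta\\0&\chi\Delta&-s_1-\Delta&0&0&0\\0&\chi\Delta&0&-s_1-\Delta&0&0\\\beta&0&\chi\Delta&\chi\Delta&-s_1-2\Delta&\beta\\0&\beta&0&0&\beta&-s_0\end{bmatrix}.$$
Choose
$$K:=\frac{1-\tau}{1+\chi(1-2\tau)^2},\qquad\beta^2:=K\,\frac{s_0s_1s_2}{s_0+s_2}.$$
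Then $J^{[2]}$ annihilates the vector
$$\Big[\ \frac{\beta}{Ks_2},\ \ 1,\ \ \chi(1-2\tau),\ \ \chi(1-2\tau),\ \ \frac1K-1,\ \ \frac{\beta}{Ks_0}\ \Big]^T,$$
so $K_p(s)\le K$. For $\chi=1$ and $y:=1-\tau$, we have $1/K=4y+2/y-4\ge4(\sqrt2-1)$. This completes the proof of (13) and (14).

Finally, let $\chi=1$ and $s_0=s_2$, so that $\alpha=\delta=-s_1/2$. The complex vector $x+\mathrm iz$ evolves with the matrix
$$\begin{bmatrix}\alpha&\mathrm i\beta\\\Delta-\mathrm i\beta&\alpha-\Delta\end{bmatrix}.$$
Its characteristic equation is $(\lambda-\alpha)(\lambda-\alpha+\Delta)=\beta^2+\mathrm i\beta\Delta$. For the chosen $\beta$, one root is $\lambda=\mathrm i\beta(1-2\tau)$. This gives non-constant periodic solutions when $\tau<1/2$. ∎

## V. An application: sub-systems with a gap in their growth rates

Let $k=2d$. Suppose that both sub-systems obey the bounds
$$\mu_p(A^{[j]}),\ \mu_p(D^{[j]})\le\alpha_1+\dots+\alpha_j,\qquad j=1,\dots,k,$$
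where
$$\alpha_1\ge\dots\ge\alpha_k,\qquad\alpha_1+\dots+\alpha_d\le-\tfrac12,\qquad\alpha_d-\alpha_{d+1}\ge1.$$
Each sub-system is then $d$-contracting, and it may have unstable directions. Adding the two bounds shows that (6) holds with the convex margins
$$s_j=1+|j-d|.\tag{23}$$
By (7), the hierarchic condition allows a loop gain of order $k^{-2}$ in every $L_p$ norm. The optimal loop gain for these margins changes its behaviour at $p=4/3$ and $p=4$.

**Corollary 11.** *Fix $p$, and let $k\to\infty$ through even values. For the margins (23), up to factors that depend only on $p$,*
$$\Gamma_p(s)\asymp\begin{cases}k^{-1},&4/3<p<4,\\k^{-2|1-2/p|},&p<4/3\ \text{ or }\ p>4.\end{cases}$$
*For $p\in\{4/3,4\}$, it lies between constant multiples of $(k\ln k)^{-1}$ and $k^{-1}$.*

*Proof.* Take $(h,l)=(d,d+1)$ and $(h,l)=(d,k)$ in (8). Theorem 4 gives $\Gamma_p(s)=O(k^{-\max\{1,2\theta\}})$. For $\theta=1$, the matching lower bound is Proposition 2.

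For $\theta<1$, let $c:=(1-\theta)/e$. For $t=1,\dots,d$, put
$$\xi_{d+t}=\zeta_{d+1-t}=c\,t^\theta,\qquad\zeta_{d+t}=\xi_{d+1-t}=\frac{\beta\gamma\,k^{2\theta}}{c\,t^\theta}.$$
Then (9) holds, since $N_i\le k^2$. By symmetry, it is enough to check (10) for $j=d+u$ with $u\ge0$.

The terms with $d<i\le j$ add up to at most $ce\,u^\theta\sum_{t=1}^ut^{-\theta}\le u$. The terms with $i\le d$ add up to at most
$$\frac ec\,\beta\gamma\,k^{2\theta}\sum_{t=1}^dt^{-2\theta},$$
and so do the terms with $i>j$. Since $s_j=1+u$, Theorem 5 yields
$$\Gamma_p(s)\ge\frac{1-\theta}{2e^2\,k^{2\theta}\sum_{t=1}^dt^{-2\theta}}.$$
The sum has order $k^{1-2\theta}$ for $\theta<1/2$ and order $\ln k$ for $\theta=1/2$. It is bounded for $\theta>1/2$. ∎

## VI. Conclusion

The hierarchic small-gain condition has the same form in every $L_p$ norm, but the room for improving it depends strongly on $p$. In the $L_1$ and $L_\infty$ norms, no condition based on the same data can allow more than four times its loop gain. In general, the largest improvement has order $k^{2-2|1-2/p|}$, and Theorem 5 achieves this order.

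Two gaps remain. Theorem 4 leaves a factor $O(\log^2k)$, and its upper bound assumes convex margins. Also, the bounds on $K_p(s)$ in Proposition 8 do not coincide in general when $p\ne2$. It would be interesting to know whether linear time-invariant systems are the worst case in these norms.
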